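\documentclass[fleqn,10pt]{article}

\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[braket]{qcircuit}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}

\title{Divide-and-conquer state preparation without controlled swaps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quantum algorithm that works on classical data has to load the data first. Araujo, Park, Petruccione and da Silva showed that depth $O(\log_2^2 N)$ and $O(N)$ qubits suffice for an $N$-dimensional vector, if the data register may stay entangled with ancillas. Here we give a simpler proof. We let the two halves of the vector be loaded in different branches of a superposition. One of their two registers is then always zero, and a single layer of CNOT gates combines them. One induction, whose step is a three-line calculation, gives depth $2\log_2 N+2$ on $N$ qubits for every complex unit vector. A small variant of the same induction also resets the ancillas in logarithmic depth.
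\end{abstract}

\section{Introduction}

The time spent on reading classical input can cancel the advantage of a quantum algorithm~\cite{aaronson}. The usual input format for a unit vector $x\in\mathbb{C}^N$, with $N=2^n$, is the $n$-qubit state
\begin{equation}
x_0\ket{0}+\cdots+x_{N-1}\ket{N-1},
\label{eq:clean}
\end{equation}
and the standard circuits for this state apply a number of rotations proportional to $N$, one after another~\cite{grover,mottonen}. Araujo et al.~\cite{araujo} relaxed the target to
\begin{equation}
x_0\ket{0}\ket{\psi_0}+\cdots+x_{N-1}\ket{N-1}\ket{\psi_{N-1}},
\label{eq:entangled}
\end{equation}
with unit vectors $\ket{\psi_k}$ in an ancillary register. Their main result is that such a state can be prepared exactly in depth $O(n^2)$ on $O(N)$ qubits, by a circuit that is computed from $x$ in time $O(N)$.

Depth $O(n)$ has since been reached even for Eq.~\eqref{eq:clean}, by longer constructions~\cite{sun,rosenthal,zhang,yuan,gui}; see Ref.~\cite{survey} for a survey. Three earlier methods are closest to ours. Sun et al.~\cite{sun} run the unary loader of Johri et al.~\cite{johri}, which spreads one excitation over $N$ qubits, and then convert from unary to binary through an intermediate encoding. Zhang, Li and Yuan~\cite{zhang} send an excitation down a tree of qubits and read the binary digits with CNOT gates on $n$ further trees. The first two of their five stages already give a state of the form~\eqref{eq:entangled}. Butterworth, Renders and Wang~\cite{qumerge} prepare an index register, compute flags from it, load segments of $x$ under the control of the flags, and reset the flags. They then gather the segments by copying with CNOT gates and erasing with Toffoli gates.

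Here we prove the result of Araujo et al.\ with one recursion that adds two layers at each level. The splitting gate is that of the unary loader~\cite{johri}. Loaders that are idle when a flag is off, and the CNOT copy into an empty register, appear in Ref.~\cite{qumerge}. Our contribution is to let the flag of the second half of the vector serve as the leading digit of the output. The recursion then closes on itself, with no separate index register, readout tree or conversion stage. We claim the simpler proof, and not the asymptotic bounds, as new.

Section~\ref{sec:swaps} recalls the circuit of Ref.~\cite{araujo} and its depth. Section~\ref{sec:main} contains the new proof, which is independent of Section~\ref{sec:swaps}, and two refinements. Section~\ref{sec:discussion} compares the arguments, and Section~\ref{sec:methods} records the cost model.

\section{Combining states with controlled swaps}
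\label{sec:swaps}

Algorithm~3 of Ref.~\cite{araujo} has one qubit for each binary word $v$ of length $|v|<n$. These words are the nodes of a binary tree. Each qubit first receives an $R_y$ and an $R_z$ rotation, with angles taken from a tree of norms and a tree of averaged phases. The nodes are then visited from the deepest level to the root. Node $v$ controls a swap of the qubits $v00^j$ and $v10^j$, for $0\le j<n-1-|v|$. These controlled-swap (CSWAP) gates select the output of the left or the right subtree, according to the value of $v$.

The gates controlled by $v$ stay inside the subtree of $v$, and the subtrees on one level are disjoint. Level $\ell$ therefore takes $n-1-\ell$ layers, and the depth is at most $2+n(n-1)/2$. This is Theorem~1 of Ref.~\cite{araujo} as it is worded there, for that particular circuit, and the count is theirs. To obtain the loading result one must also verify the two trees of angles and follow the rejected states through the swaps. It is this whole argument that we simplify, by changing the circuit.

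A selection is needed because both subtrees always produce an output. If the unwanted subtree returned zero, the two outputs could simply be added modulo 2.

\section{Loading data by splitting and adding}
\label{sec:main}

We load an $N$-dimensional vector into a block of $N$ qubits $q[0],\dots,q[N-1]$. The qubit $q[0]$ is the \emph{flag}, which switches the block on. The $n$ qubits $q[N/2],\dots,q[2],q[1]$, whose indices are powers of two, form the \emph{data register}, with the most significant digit first. The others are ancillas. We write $\ket{f,k,g}$ for the basis state with flag $f$, data $k$ and ancilla string $g$. Thus the flag of a block is the flag of its left half, and its data register is the flag of its right half followed by the data register of its left half.

Besides CNOT we use the phase gate $P(\omega)=\mathrm{diag}(1,\omega)$, with $|\omega|=1$, and the rotation $G(a,b)$, with $a,b$ real and $a^2+b^2=1$. The latter fixes $\ket{00}$ and $\ket{11}$ and acts as
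\[
\ket{10}\mapsto a\ket{10}+b\ket{01},\qquad \ket{01}\mapsto -b\ket{10}+a\ket{01}.
\]

Figure~\ref{fig:four} shows the case $N=4$. Starting from $\ket{1000}$, the $G$ and $P$ gates produce the first line below, and the two CNOT layers produce the other two:
\begin{align*}
&x_0\ket{1000}+x_1\ket{0100}+x_2\ket{0010}+x_3\ket{0001}\\
\mapsto{}&x_0\ket{1000}+x_1\ket{1100}+x_2\ket{0010}+x_3\ket{0011}\\
\mapsto{}&x_0\ket{1000}+x_1\ket{1100}+x_2\ket{1010}+x_3\ket{1111}.
\end{align*}
The qubits $q[2]q[1]$ now read $00$, $01$, $10$ and $11$ in the four terms. Algorithm~\ref{alg:load} gives the circuit $U_x$ for any $N=2^n$ and any $x\in\mathbb{C}^N$, normalized or not.

\begin{figure}[ht]
\centering
\mbox{
\Qcircuit @C=1em @R=0.7em {
\lstick{q[0]:\ \ket{1}} & \gate{G}\qwx[2] & \multigate{1}{G} & \gate{P} & \targ     & \targ     & \qw       & \qw \\
\lstick{q[1]:\ \ket{0}} & \qw             & \ghost{G}        & \gate{P} & \ctrl{-1} & \qw       & \targ     & \qw \\
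\lstick{q[2]:\ \ket{0}} & \gate{G}        & \multigate{1}{G} & \gate{P} & \targ     & \ctrl{-2} & \qw       & \qw \\
\lstick{q[3]:\ \ket{0}} & \qw             & \ghost{G}        & \gate{P} & \ctrl{-1} & \qw       & \ctrl{-2} & \qw
}}
\caption{The circuit $U_x$ for $N=4$, with gate parameters omitted. The last two gates form one layer.}
\label{fig:four}
\end{figure}

\begin{algorithm}[ht]
\DontPrintSemicolon
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
\Input{A vector $x\in\mathbb{C}^N$ and a block $q[0],\dots,q[N-1]$}
\Output{The circuit $U_x$ (if $x=0$, the gate in line~\ref{line:phase} or~\ref{line:split} is the identity)}
\BlankLine
\eIf{$N=1$}{
  apply $P(x_0/|x_0|)$ to $q[0]$\label{line:phase}\;
}{
  let $y$ and $z$ be the first and second halves of $x$\;
  \textbf{split:} apply $G(\|y\|/\|x\|,\ \|z\|/\|x\|)$ to $q[0],q[N/2]$\label{line:split}\;
  \textbf{recurse:} apply $U_y$ to the left half of the block and $U_z$ to the right half\;
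  \textbf{add:} apply a CNOT from $q[N/2+j]$ to $q[j]$ for each $j<N/2$ in $\{0,1,2,4,8,\dots\}$\label{line:add}\;
}
\caption{Split-and-add load circuit}
\label{alg:load}
\end{algorithm}

\paragraph{Correctness.}
Every gate fixes the all-zero state, so $U_x\ket{0,0,0}=\ket{0,0,0}$. We show by induction on $n$ that
\begin{equation}
\|x\|\,U_x\ket{1,0,0}=\sum_{k=0}^{N-1}x_k\ket{1,k,g_k},
\label{eq:invariant}
\end{equation}
where the bit strings $g_k$ depend only on $n$ and $k$. For $n=0$ this is line~\ref{line:phase}. For $n\ge1$, write the left half before the right half, and let $g_k$ denote the strings for $n-1$. Line~\ref{line:add} adds the flag and data of the right half to those of the left half, bit by bit. Hence
\begin{align}
\|x\|\ket{1,0,0}\ket{0,0,0}
&\xrightarrow{\ \text{split}\ }\|y\|\ket{1,0,0}\ket{0,0,0}+\|z\|\ket{0,0,0}\ket{1,0,0}\nonumber\\
&\xrightarrow{\text{recurse}}\sum_{k<N/2} y_k\ket{1,k,g_k}\ket{0,0,0}+\sum_{k<N/2} z_k\ket{0,0,0}\ket{1,k,g_k}\label{eq:step}\\
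&\xrightarrow{\ \,\text{add}\,\ }\sum_{k<N/2} y_k\ket{1,k,g_k}\ket{0,0,0}+\sum_{k<N/2} z_k\ket{1,k,0}\ket{1,k,g_k}.\nonumber
\end{align}
The left flag is now $1$ in every term. The right flag followed by the left data reads $k$ in the term with amplitude $y_k=x_k$, and $N/2+k$ in the term with amplitude $z_k=x_{N/2+k}$. The remaining qubits hold strings that do not depend on $x$. This proves Eq.~\eqref{eq:invariant}.

\paragraph{Cost.}
The two recursive circuits run in parallel, and the $n$ CNOT gates of line~\ref{line:add} act on disjoint pairs. The depth $D$ and the number of gates $S$ thus satisfy
\[
D(n)\le D(n-1)+2,\qquad S(n)=2S(n-1)+n+1,\qquad D(0)=S(0)=1.
\]
So $D(n)\le 2n+1$ and $S(n)=4N-n-3$. The $2N-1$ norms are computed from the bottom up by $\|x\|^2=\|y\|^2+\|z\|^2$, after which each gate is written down in constant time.

For a unit vector $x$, an $X$ gate on the flag followed by $U_x$ takes the all-zero state to Eq.~\eqref{eq:entangled}, with $\ket{\psi_k}=\ket{1,g_k}$. We have proved the main result of Ref.~\cite{araujo}, with a smaller depth.

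\begin{theorem}
\label{thm:main}
Let $N=2^n$. For every unit vector $x\in\mathbb{C}^N$, a state of the form~\eqref{eq:entangled} can be prepared exactly on $N$ qubits, with fewer than $4N$ one- and two-qubit gates and depth at most $2\log_2N+2$. The circuit is computed from $x$ in time $O(N)$, and the $\ket{\psi_k}$ are basis states that do not depend on $x$.
\end{theorem}

\subsection{Width and orthonormal ancillas}

The circuit of Ref.~\cite{araujo} has $N-1$ qubits, one fewer than ours. This count can also be met. For $N=2$ a single one-qubit gate loads $x$. For $N\ge4$, note that the calculation~\eqref{eq:step} does not depend on how many ancillas the halves have. We may therefore stop the recursion at vectors $w$ of dimension four, and give each of them only a flag and two data qubits. On these we apply any unitary that fixes $\ket{0,0}$ and sends $\|w\|\ket{1,0}$ to $\sum_kw_k\ket{1,k}$. Every three-qubit unitary can be decomposed explicitly into a bounded number of one-qubit and CNOT gates~\cite{barenco}. The width is then $3N/4\le N-1$, the depth is $2n+O(1)$, and the size and classical time remain $O(N)$.

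The swap-test application in Ref.~\cite{araujo} asks for orthonormal ancillary states, and the device used there applies unchanged. One more CNOT layer copies the data register to $n$ fresh qubits, which replaces $\ket{\psi_k}$ by $\ket{\psi_k}\ket{k}$.

\subsection{Clean ancillas}

Theorem~\ref{thm:main} leaves information in the ancillas for one reason: line~\ref{line:add} copies the data of the right half and does not erase them. To reach Eq.~\eqref{eq:clean} we move the data instead. Define $V_x$ by Algorithm~\ref{alg:load} with the following change. In line~\ref{line:add}, apply the CNOT between the flags, and then, for $i=1,\dots,n-1$ in this order, swap the $i$th data qubits of the two halves under the control of the right flag. Data qubits are counted here from the least significant one.

The new gates also fix the all-zero state. Suppose that $g_k=0$ in both halves. In the last step of Eq.~\eqref{eq:step} the first sum is again unchanged, while the terms of the second become
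\[
\ket{0,0,0}\ket{1,k,0}\mapsto\ket{1,0,0}\ket{1,k,0}\mapsto\ket{1,k,0}\ket{1,0,0}.
\]
By induction, Eq.~\eqref{eq:invariant} holds for $V_x$ with every $g_k=0$.

The swaps of one block share a control, but swaps on different levels can overlap in time. We claim that $V_x$ fits in $3n+1$ layers, with the flag idle after layer $2n+1$ and the $i$th data qubit idle after layer $2n+1+i$. This is clear for $n=0$. For $n\ge1$, put $G$ in layer $1$ and start both halves in layer $2$. They end by layer $3n-1$. Their flags are idle after layer $2n$, and their $i$th data qubits after layer $2n+i$. So the CNOT can go in layer $2n+1$ and the $i$th swap in layer $2n+1+i$. The right flag, which is the $n$th data qubit of the block, is idle after layer $3n$. This proves the claim. With an $X$ gate on the flag before and after $V_x$, we obtain the following.

\begin{theorem}
\label{thm:clean}
Every $n$-qubit state can be prepared exactly on $2^n$ qubits in total, with all ancillas returned to $\ket{0}$, by fewer than $4\cdot2^n$ one-qubit, two-qubit and CSWAP gates in depth at most $3n+3$.
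\end{theorem}

This recovers the depth $O(n)$ first obtained by Sun et al.~\cite{sun}, which they also show to be optimal. In-place conversions between binary and unary by CNOT and CSWAP gates were given in Refs.~\cite{sawaya,sanders}, and overlapping the levels of a swap tree is a known technique~\cite{hann,gui}. Nmaju, Speirits and Croke~\cite{nmaju} remove the entanglement from the circuit of Ref.~\cite{araujo} by adaptive measurements.

\section{Discussion}
\label{sec:discussion}

The proof of Theorem~\ref{thm:main} consists of the calculation~\eqref{eq:step} and two recurrences. Table~\ref{tab:compare} lists what it removes from the original argument. Since the unused half is zero, there is nothing to select and no rejected state to follow. Since each amplitude reaches a qubit of its own, complex entries need no separate treatment. Compared with the proofs through a unary encoding~\cite{sun,zhang}, there is no second circuit to design and no extra workspace to count, because the flags that split the amplitude end up holding the binary digits.

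\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|}\hline
 & Ref.~\cite{araujo} & Algorithm~\ref{alg:load}\\ \hline
Combining two halves & $n-1$ CSWAP gates in sequence & one CNOT layer\\
Complex phases & a second recursion for angles & the base case\\
Ancillary states & superpositions that depend on $x$ & fixed bit strings\\
Largest gate & three qubits & two qubits\\
Depth bound & $2+n(n-1)/2$ & $2n+2$\\ \hline
\end{tabular}
\caption{The two routes to Eq.~\eqref{eq:entangled}, for $N=2^n$.}
\label{tab:compare}
\end{table}

The original circuit keeps one advantage. All its data-dependent gates lie in the first two layers, whereas ours occupy $n+1$ layers. This matters when arbitrary rotations are much slower than fixed gates, as in fault-tolerant computation. We also do not match the smallest known width for depth $O(n)$, which is $O(N/n)$~\cite{yuan}. It would be interesting to find an equally short induction that does.

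\section{Methods}
\label{sec:methods}

We use the cost model of Ref.~\cite{araujo}. Qubits start in $\ket{0}$, rotations are exact, any qubits may interact, and a layer is a set of gates on disjoint qubits. Classical time counts arithmetic operations and evaluations of elementary functions at unit cost.

The bounds change only by constant factors if just one-qubit gates and CNOT are allowed. For Theorem~\ref{thm:main} the constant is easy to give, because the proof uses $G(a,b)$ only on $\ket{00}$ and $\ket{10}$. Choose $\theta$ with $\sin\theta=a$ and $\cos\theta=b$. Apply $R_y(\theta)$ to the second qubit, a CNOT from the first qubit to the second, $R_y(-\theta)$ to the second, and a CNOT from the second to the first. These four gates fix $\ket{00}$. Since $R_y(-\theta)XR_y(\theta)\ket{0}=a\ket{0}+b\ket{1}$, they send $\ket{10}$ to $a\ket{10}+b\ket{01}$. The total depth is then at most $5n+2$. For $N=1024$ this bound is $52$, while Table~1 of Ref.~\cite{araujo} reports depth $388$.

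\end{document}
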